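# Smooth Methods of Multipliers Beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris proved that a proximal method of multipliers with differentiable subproblems converges on monotone complementarity problems. We replace monotonicity by a bound on the inverses of diagonal perturbations of the function. The bound holds for $P_*(\kappa)$ functions, for functions with diagonally dominant Jacobians, and for affine functions with a row or column sufficient matrix. We assume that the function is locally Lipschitz on $\Re^n$, that a solution exists, and that the Bregman kernels are separable and meet certain curvature bounds. The unmodified iteration then converges once its penalty parameters exceed thresholds that depend on the problem and the starting point. For affine problems and quadratic kernels, a fixed penalty gives linear convergence, and the subproblems can still be smoothed. A safeguarded version needs no knowledge of the thresholds, and on monotone problems it has to raise the penalty only finitely often. For $P_0$-matrices and strongly convex kernels that are smooth away from zero, the bound is also necessary. The method can solve every solvable box-constrained problem with such a matrix, from every starting point, if and only if the nullity of each principal submatrix equals the least number of indices that must be added or deleted to make it nonsingular.

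## 1 Introduction

Let $l\in[-\infty,\infty)^n$ and $u\in(-\infty,\infty]^n$ satisfy $l\le u$, and put $C\doteq\{x\in\Re^n\mid l\le x\le u\}$. Given $F:\Re^n\to\Re^n$, we study the *nonlinear complementarity problem* of finding $x$ with

$$0\in F(x)+N_C(x), \tag{1}$$

where $N_C$ is the normal cone operator of $C$.

Eckstein and Ferris [9] obtained a proximal method of multipliers for (1) by applying the Bregman proximal algorithm [8] to a primal-dual formulation, in the tradition of [19]. Suitable kernels make its subproblems differentiable systems of equations. Their main result [9, Theorem 4] states that the primal and dual iterates converge if $F$ is continuous and maximal monotone, a solution exists, the penalty parameters are bounded away from zero, and the errors meet two summability conditions. Most of their test problems were not monotone, but their code solved nearly all of them.

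Later work on this family of methods introduced relative error criteria [21], other smooth penalties [2, 20], and complexity bounds for Newton's method on the subproblems [14], all for monotone or convex problems. Without monotonicity, proximal and multiplier methods have been analyzed under hypomonotonicity of an inverse operator [12, 16] and under weak Minty conditions [10]. There are also local results under metric regularity [1].

The closest global results for complementarity problems concern primal methods. Facchinei and Kanzow [11] and Yamashita, Imai, and Fukushima [22] treat Tikhonov and proximal regularization for $P_0$ functions with nonempty bounded solution sets. Zhao and Li [23] show that a regularized trajectory is bounded for every solvable $P_*$ problem. We know of no earlier result that identifies the matrices for which a method of multipliers converges globally.

Section 2 introduces the condition that replaces monotonicity, and verifies it for several classes of functions. These include functions that are neither $P_*(\kappa)$ nor column sufficient, and that satisfy no boundedness assumption on the solution set.

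Section 3 contains three theorems, for locally Lipschitz $F$ and the separable kernels described there. Theorem 1 proves convergence of the unmodified iteration for sufficiently large penalties. Theorem 2 removes the need to know how large they must be, and retains the bounded penalties of [9] in the monotone case. Theorem 3 shows that, for affine $P_0$ problems and strongly convex kernels smooth away from zero, our condition cannot be weakened. We do not extend the parts of [9, Theorem 4] that concern non-Lipschitz functions, restricted domains, or more general primal kernels.

Section 4 gives two examples. One separates the multiplier method from the primal proximal method. The other shows that bounded penalties can fail on nonlinear $P_*(\kappa)$ problems, for every $\kappa>0$.

## 2 A Resolvent Condition for Nonmonotone Functions

All norms are Euclidean unless marked otherwise. We call $F$ *resolvent-bounded* if there is a constant $K$ such that

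$$\epsilon\|x-x'\|\le K\,\|F(x)-F(x')+\Delta(x-x')\| \tag{2}$$

for all $x,x'\in\Re^n$, all $\epsilon\in(0,1]$, and all diagonal matrices $\Delta$ whose diagonal entries lie in $[\epsilon,1/\epsilon]$. We call $F$ *fully resolvent-bounded* if the same holds for diagonal entries in $[\epsilon,\infty)$. Thus $F+\Delta$ must have an inverse with Lipschitz constant $K/\epsilon$. A monotone function has this property with $K=1$.

### 2.1 Nonlinear Functions

Write $X=x-x'$ and $G=F(x)-F(x')$. Recall [13, 23] that $F$ is a $P_*(\kappa)$ *function* if

$$\langle X,G\rangle+4\kappa\sum_{i:\,X_iG_i>0}X_iG_i\ge0\qquad\forall\,x,x'.$$

The case $\kappa=0$ is monotonicity.

**Proposition 1** *$F$ is fully resolvent-bounded in each of the following cases:*

*(i) $F$ is a $P_*(\kappa)$ function for some $\kappa\ge0$.*

*(ii) $F$ is continuously differentiable, and at every point its Jacobian $A$ satisfies $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$.*

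*(iii) $F$ is continuously differentiable, and at every point the transposed Jacobian satisfies the condition in (ii).*

**Proof.** In case (i), there are weights $w_i\in[1,1+4\kappa]$ with $\sum_iw_iX_iG_i\ge0$. Hence

$$\epsilon\|X\|^2\le\sum_iw_iX_i(G+\Delta X)_i\le(1+4\kappa)\|X\|\,\|G+\Delta X\|.$$

In case (ii), $G=AX$, where $A$ is the average of the Jacobian over a segment and has the same dominance property. Looking at a largest component of any vector $p$ gives $\|(A+\Delta)p\|_\infty\ge\epsilon\|p\|_\infty$. Therefore $\|(A+\Delta)^{-1}\|\le\sqrt n/\epsilon$. Transposition gives the same bound in case (iii). $\square$

### 2.2 Affine Functions

Now let $F(x)=Mx+q$, where $M$ is a $P_0$-*matrix*, meaning that all its principal minors are nonnegative. For $\alpha\subseteq\{1,\dots,n\}$, define

$$\nu(\alpha)\doteq\dim\ker M_{\alpha\alpha},\qquad \pi(\alpha)\doteq\min\{|\alpha\,\triangle\,\beta| \;:\; \det M_{\beta\beta}\ne0\}.$$

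Here $\triangle$ is the symmetric difference, and the empty matrix has determinant $1$. The condition that will matter is

$$\pi(\alpha)=\nu(\alpha)\qquad\forall\,\alpha. \tag{3}$$

This identity is known for symmetric and skew-symmetric matrices in the theory of delta-matroids [4].

Let $\bar\alpha$ be the complement of $\alpha$. Let $E$ consist of the columns of the identity matrix indexed by $\bar\alpha$, and put

$$Q_\alpha\doteq\begin{bmatrix}M&E\\-E^\top&0\end{bmatrix}.$$

Recall that $M$ is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^\top$ is column sufficient. Both kinds of matrix are $P_0$-matrices [6].

**Proposition 2** *Let $F(x)=Mx+q$, where $M$ is a $P_0$-matrix.*

*(i) For every positive diagonal matrix $\Gamma$, zero has geometric multiplicity $\nu(\alpha)$ and algebraic multiplicity $\pi(\alpha)$ as an eigenvalue of $\Gamma^{-1}Q_\alpha$.*

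*(ii) If (3) holds, then $F$ is resolvent-bounded.*

*(iii) If $M$ is row or column sufficient, then $F$ is fully resolvent-bounded.*

**Proof.** For positive diagonal $\Delta$,

$$\det(M+\Delta)=\sum_\beta\det M_{\beta\beta}\prod_{i\notin\beta}\Delta_{ii}>0, \tag{4}$$

and every term of the sum is nonnegative.

(i) The kernel of $Q_\alpha$ consists of the vectors $(x,y)$ with $x_{\bar\alpha}=0$, $M_{\alpha\alpha}x_\alpha=0$, and $y=-M_{\bar\alpha\alpha}x_\alpha$. Its dimension is $\nu(\alpha)$.

Partition $\Gamma$ into diagonal blocks $\Gamma_1,\Gamma_2$ to match $Q_\alpha$. For $\epsilon>0$, taking a Schur complement gives

$$\det(Q_\alpha+\epsilon\Gamma)=\det(\epsilon\Gamma_2)\,\det\!\big(M+\epsilon\Gamma_1+\epsilon^{-1}E\Gamma_2^{-1}E^\top\big).$$

Expand the last factor by (4). As $\epsilon\downarrow0$, each $\beta$ with $\det M_{\beta\beta}\ne0$ contributes to the product a positive term of exact order $\epsilon^{p}$, where

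$$p=|\bar\alpha|+|\alpha\setminus\beta|-|\bar\alpha\setminus\beta|=|\alpha\,\triangle\,\beta|.$$

The determinant therefore vanishes to order exactly $\pi(\alpha)$.

(ii) By Cramer's rule and (4), each entry of $(M+\Delta)^{-1}$ is a quotient of two functions that are affine in any single $\Delta_{ii}$, with a positive denominator. It is thus monotone in each $\Delta_{ii}$ separately. When the diagonal of $\Delta$ ranges over a cube in the positive orthant, the entry attains its largest modulus at a vertex.

The vertices of $[\epsilon,\epsilon+1/\epsilon]^n$ give the matrices $\Delta=\epsilon I+\epsilon^{-1}EE^\top$, one for each $\alpha$. For such a $\Delta$, the matrix $(M+\Delta)^{-1}$ is the upper left block of $(Q_\alpha+\epsilon I)^{-1}$. The latter inverse exists for all $\epsilon>0$. By (i) and (3), the zero eigenvalue of $Q_\alpha$, if present, is semisimple. Hence $\epsilon(Q_\alpha+\epsilon I)^{-1}$ is bounded for $\epsilon\in(0,1]$, and (2) follows.

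(iii) Apply the vertex argument to $[\epsilon,t]^n$ and let $t\to\infty$. The inverses at the vertices converge to the matrices $(M_{\alpha\alpha}+\epsilon I)^{-1}$, padded with zeros. It therefore suffices to show that the zero eigenvalue of each $A=M_{\alpha\alpha}$, if present, is semisimple.

By transposition we may assume that $M$, and hence $A$, is column sufficient. Suppose $Av=0$ and $v=Aw\ne0$. For $x=w-tv$ with $t$ large, the products $x_i(Ax)_i=w_iv_i-tv_i^2$ are nonpositive and not all zero. This contradicts column sufficiency. $\square$

## 3 Multiplier Algorithms under the Resolvent Condition

As in [9], write $z=(x,y)$ and define

$$T(z)\doteq\{F(x)+y\}\times\big(N_C^{-1}(y)-x\big).$$

The set of roots of $T$ is $Z=\{(x,-F(x))\mid x\text{ solves (1)}\}$. It is also the zero set of the residual

$$r(z)\doteq\big\|\big(F(x)+y,\ x-\mathrm{mid}(l,x+y,u)\big)\big\|,$$

where $\mathrm{mid}$ is the componentwise median.

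If $v=(v_1,v_2)\in T(z)$, then $y\in N_C(x+v_2)$. The nonexpansive map $w\mapsto w-\mathrm{mid}(l,w+y,u)$ then vanishes at $w=x+v_2$. Consequently,

$$r(z)\le\|v\|\qquad\forall\,v\in T(z). \tag{5}$$

We use differentiable separable kernels $\tilde h(x)=\sum_i\tilde h_i(x_i)$ and $h(y)=\sum_ih_i(y_i)$, and set $g(z)\doteq(\nabla\tilde h(x),\nabla h(y))$. Through Section 3.3 we assume the following, for some $\mu\in(0,1]$:

**A1.** $F$ is locally Lipschitz on $\Re^n$, and $Z\ne\emptyset$.

**A2.** The difference quotients of each $\tilde h_i'$ lie in $[\mu,1/\mu]$. Each $h_i'$ is a continuous, strictly increasing map of $\Re$ onto $\Re$.

**A3.** Either $F$ is fully resolvent-bounded, or $F$ is resolvent-bounded and the difference quotients of each $h_i'$ are at least $\mu$.

Three choices of dual kernel are of particular interest:

$$h_i'(t)=t,\qquad h_i'(t)=(\operatorname{sgn}t)\sqrt{|t|},\qquad h_i'(t)=t+(\operatorname{sgn}t)\sqrt{|t|}. \tag{6}$$

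The second was used in the computations of [9], with a diagonal quadratic $\tilde h$. The first and third are strongly convex, so they are allowed under either alternative of A3.

All penalty parameters will satisfy $c\ge1$. Any other positive lower bound can be reduced to this one by rescaling the kernels.

### 3.1 A Single Step

Given $s=(s_1,s_2)\in\Re^n\times\Re^n$, consider the inclusion

$$s-g(z)\in cT(z). \tag{7}$$

Solving its second block for $y$, as in [9], shows that (7) is equivalent to

$$\Phi(x)\doteq F(x)+P(x)+\frac1c\big(\nabla\tilde h(x)-s_1\big)=0,\qquad y=P(x), \tag{8}$$

where

$$P(x)\doteq(\nabla h)^{-1}\Big(\mathrm{mid}\big(s_2+c(x-l),\ \nabla h(0),\ s_2+c(x-u)\big)\Big).$$

**Proposition 3** *For all $s$ and all $c\ge1$,*

$$\|x-x'\|\le\frac{2Kc}{\mu}\,\|\Phi(x)-\Phi(x')\|\qquad\forall\,x,x', \tag{9}$$

*and (7) has a unique solution $J_c(s)$. For every $R$ there is a constant $L$, independent of $c\ge1$, such that*

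$$\|J_c(s)-z^*\|\le L\,\|s-g(z^*)\| \tag{10}$$

*whenever $z^*\in Z$ and $\|s\|,\|z^*\|\le R$.*

**Proof.** Each $P_i$ is a nondecreasing function of $x_i$ alone. Under the second alternative of A3, it has Lipschitz constant $c/\mu$. Hence

$$\Phi(x)-\Phi(x')=F(x)-F(x')+\Delta(x-x')$$

for a diagonal $\Delta$ with diagonal entries at least $\mu/c$. Under the second alternative, these entries are also at most $2c/\mu$. Taking $\epsilon=\mu/(2c)$ in (2) gives (9).

By (9), the continuous map $\Phi$ is injective and has closed image. The image is also open, by invariance of domain. So $\Phi$ is a bijection of $\Re^n$.

Now let $(x,y)=J_c(s)$ and $\delta=\|s-g(z^*)\|$. We compare $x$ with the shifted point

$$\tilde x\doteq x^*+\frac1c\big(\nabla h(y^*)-s_2\big),\qquad\|\tilde x-x^*\|\le\frac{\delta}{c}.$$

The map $P$ depends on its argument and on $s_2$ only through $s_2+cx$, and $s_2+c\tilde x=\nabla h(y^*)+cx^*$. Since $z^*$ solves (7) for the right-hand side $g(z^*)$, it follows that $P(\tilde x)=y^*=-F(x^*)$. Thus

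$$\|\Phi(\tilde x)\|\le\|F(\tilde x)-F(x^*)\|+\frac1c\|\nabla\tilde h(\tilde x)-s_1\|\le\Big(L_F+\frac1\mu+1\Big)\frac\delta c.$$

Here $L_F$ is a Lipschitz constant of $F$ on a ball that depends only on $R$.

The factors $c$ and $1/c$ cancel when this estimate is inserted into (9). We obtain $\|x-x^*\|\le L_1\delta$, with $L_1$ independent of $c$. In particular, $x$ lies in a ball that depends only on $R$. Finally, the identity

$$y-y^*=F(x^*)-F(x)+\frac1c\big(s_1-\nabla\tilde h(x)\big)$$

gives a bound of the same form for $\|y-y^*\|$. $\square$

Suppose $F$ and $\nabla\tilde h$ are continuously differentiable, and each $h_i''$ is continuous and positive away from zero and tends to $+\infty$ at zero. Then $\Phi$ is continuously differentiable [9, Section 3.2]. The last two kernels in (6) have this property. By (9), the Jacobian of $\Phi$ is everywhere nonsingular, with $\|\nabla\Phi(x)^{-1}\|\le2Kc/\mu$. This bound takes the place of the positive definiteness available in the monotone case.

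A *step from the center $a$ with penalty $c$* will mean any point

$$z=J_c\big(g(a)+e\big),\qquad\|e\|\le r(a). \tag{11}$$

The iteration of [9] takes $a=z^k$ and $e=(c_kd^k,0)$, where $d^k$ is the residual left in its system of equations. The tolerance in (11) is thus directly checkable.

An error in the second block provides another way to smooth the subproblem, by convolution as in [5]. Suppose $r(a)>0$, and form $P$ and $\Phi$ with $s=g(a)$. Let $\varrho$ be a $C^\infty$ probability density supported in $[-\tau,\tau]$, where $\tau=r(a)/(2\sqrt n)$. Replace $P$ in both parts of (8) by

$$\tilde P_i(x_i)\doteq\int P_i(x_i+t/c)\,\varrho(t)\,dt. \tag{12}$$

By the intermediate value theorem, $\tilde P_i(x_i)=P_i(x_i+t_i/c)$ for some $|t_i|\le\tau$. This amounts to adding $t_i$ to the $i$th component of $s_2$. Solving the smoothed equation to a residual of at most $r(a)/(2c)$ therefore produces a step (11). The smoothed equation still satisfies (9), and it is as smooth as $F$ and $\nabla\tilde h$, even for quadratic $h$. Its smoothing radius shrinks with the residual.

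**Proposition 4** *Let $B\subset\Re^{2n}$ be bounded.*

*(i) There are a constant $L$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that every step $z$ from a center $a\in B$ satisfies*

$$\|z\|\le L,\qquad r(z)\le L/c,\qquad\|z-a\|\le\omega\big(\mathrm{dist}(a,Z)\big). \tag{13}$$

*If $g$ is Hölder continuous on bounded sets, $\omega$ may be taken to be a multiple of a positive power.*

*(ii) Let $z^*$ be a point of $Z$ nearest to $a$. Suppose also that $g$ has Lipschitz constant $L_g$ on $\{a,z,z^*\}$ and that $\mathrm{dist}(z,Z)\le\chi\,r(z)$. Then*

$$\|z-a\|\le L'\,\mathrm{dist}(a,Z),\qquad\mathrm{dist}(z,Z)\le\frac{L'}{c}\,\mathrm{dist}(a,Z), \tag{14}$$

*where, for the given problem and kernels, $L'$ depends only on $B$, $L_g$, and $\chi$.*

**Proof.** The nearest points $z^*$ and the vectors $g(a)+e$ range over bounded sets. Since $r$ is locally Lipschitz, $r(a)\le L_1\|a-z^*\|$. Then (10) gives

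$$\|z-a\|\le L_2\big(\|a-z^*\|+\|g(a)-g(z^*)\|\big),$$

while (5) and (7) give

$$r(z)\le\frac1c\big(\|g(z)-g(a)\|+r(a)\big).$$

Both parts follow from these inequalities, since $g$ is uniformly continuous on bounded sets. $\square$

### 3.2 The Unmodified Iteration

We say that (1) has an *error bound* on a set if $\mathrm{dist}(z,Z)\le\chi\,r(z)$ throughout that set, for some constant $\chi$.

When $F$ is affine, $r$ is the norm of a piecewise affine map. Robinson [18] showed that the inequality then holds wherever $r$ is sufficiently small. By compactness, a solvable affine problem therefore has an error bound on every bounded set. The use of such bounds to obtain linear rates for proximal methods goes back to [15].

**Theorem 1** *Assume A1–A3 and fix $z^0$. For $k\ge0$, let $z^{k+1}$ be a step from $z^k$ with penalty $c_k\ge1$.*

*(a) There is a sequence $\{\bar c_k\}$ such that $\{z^k\}$ converges to a point of $Z$ whenever $c_k\ge\bar c_k$ for all $k$.*

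*(b) Suppose $F$ is semialgebraic and $g$ is Hölder continuous on bounded sets. Then there are $\sigma,\delta>0$ such that the same conclusion holds whenever $\sum_kc_k^{-\sigma}\le\delta$. In particular, for any $\gamma>1$, one may use $c_k=c_0\gamma^k$ with $c_0$ sufficiently large.*

*(c) Suppose $g$ is locally Lipschitz and (1) has an error bound on every bounded set. Then there is a constant $\bar c$ such that, whenever $c_k\ge\bar c$ for all $k$, the sequence converges R-linearly to a point of $Z$, and*

$$\mathrm{dist}(z^{k+1},Z)\le\frac{\bar c}{2c_k}\,\mathrm{dist}(z^k,Z).$$

**Proof.** By Proposition 4, some closed ball $B_0$ contains $z^0$, a point of $Z$, and every possible step from $z^0$. Let $B$ be the concentric closed ball whose radius is larger by $1$. Take $L$ and $\omega$ from Proposition 4 for $B$, and define

$$\phi(t)\doteq\max\{\mathrm{dist}(z,Z)\mid z\in B,\ r(z)\le t\}.$$

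By compactness, $\phi(t)\to0$ as $t\downarrow0$. If $k\ge1$ and $z^{k-1},z^k\in B$, then (13) yields

$$r(z^k)\le L/c_{k-1},\qquad\|z^{k+1}-z^k\|\le\omega\big(\phi(L/c_{k-1})\big).$$

Suppose that $c_k\to\infty$ and

$$\sum_{k\ge0}\omega\big(\phi(L/c_k)\big)\le1. \tag{15}$$

Since $z^1\in B_0$, induction shows that all iterates lie in $B$. The sequence has finite length and $r(z^k)\to0$, so it converges to a point of $Z$. Choosing $\bar c_k\to\infty$ to satisfy (15) proves (a).

For (b), the functions $r$ and $\mathrm{dist}(\cdot,Z)$ are continuous and semialgebraic on the compact set $B$, and have the same zeros. The Łojasiewicz inequality [3, Corollary 2.6.7] then bounds $\mathrm{dist}(\cdot,Z)$ on $B$ by a multiple of a positive power of $r$. Hence $\omega(\phi(L/c))\le L_1c^{-\sigma}$ for some $L_1,\sigma>0$. We take $\delta=1/L_1$.

For (c), the inequalities (14) hold with a single $L'$ for all steps from $B$. Choose

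$$\bar c\ge\max\{1,\ 2L',\ 2(L')^2\,\mathrm{dist}(z^0,Z)\}.$$

While the iterates remain in $B$, each step at least halves their distance to $Z$. The total length traveled after $z^1$ is then at most

$$2L'\,\mathrm{dist}(z^1,Z)\le2(L')^2\,\mathrm{dist}(z^0,Z)/\bar c\le1.$$

So the iterates never leave $B$, and (14) gives the remaining claims. $\square$

Part (b) applies to the smooth kernels in (6), subject to A3. Geometric growth of the penalty, with $\gamma=1.05$, was part of the implementation in [9].

Part (c), with quadratic kernels and the smoothing (12), gives a linearly convergent method with a *fixed* penalty and $C^\infty$ subproblems. It applies to every solvable affine problem whose matrix is a $P_0$-matrix satisfying (3), or is row or column sufficient. The solution set may be unbounded, and strict complementarity is not required.

The weakness of Theorem 1 is that its thresholds are unknown in practice. It also permits growing penalties on monotone problems, where [9] needs no growth. We next remove both defects.

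### 3.3 A Safeguarded Iteration

The safeguard keeps a lower bound $\lambda\ge1$ on the penalty, and occasionally returns to an earlier center. Powell's method of multipliers [17] also restores earlier multipliers when it raises the penalty. The acceptance of short steps, with returns to a checkpoint, is used in [7]. Here we keep a list of checkpoints.

Fix $\rho>0$, $\theta\in(0,1)$, and positive numbers $\epsilon_k$ with $\sum_k\epsilon_k<\infty$. Iteration $k$ chooses any $c_k\ge\lambda$ and computes a step $z^{k+1}$ from a center $b^k$, with an error that also satisfies $\|e^k\|\le\epsilon_k$. We begin in Phase I with $b^0=z^0$.

**Phase I.** Apply the first rule that fits.

1. If $\langle x^{k+1}-x^j,F(x^{k+1})-F(x^j)\rangle<0$ for some $1\le j\le k$, switch permanently to Phase II, with a list containing only $a^0=z^{k+1}$.
2. If $\|z^{k+1}\|>\lambda$, *restart*: double $\lambda$ and set $b^{k+1}=z^0$.
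3. Otherwise, set $b^{k+1}=z^{k+1}$.

**Phase II.** The center $b^k$ is the last entry of the current list $a^0,\dots,a^m$.

1. If $m=0$ or $\|z^{k+1}-a^m\|\le\rho\theta^m$, append $z^{k+1}$ to the list.
2. Otherwise, *reject* the step: delete $a^m$ from the list and double $\lambda$.

A rejection discards the center as well as the new point. A long step indicates that the center was not close enough to $Z$, so the center is recomputed with a larger penalty.

**Theorem 2** *Assume A1–A3. For any $z^0$ and any initial $\lambda\ge1$, the safeguarded sequence $\{z^k\}$ converges to some $\bar z=(\bar x,-F(\bar x))$, where $\bar x$ solves (1). Moreover, $\lambda$ is doubled only finitely often in each of the following cases:*

*(i) $F$ is monotone.*

*(ii) Problem (1) has an error bound near $\bar z$, and $h_i'$ is Lipschitz near $\bar y_i$ for every $i$ with $\bar x_i\in\{l_i,u_i\}$.*

*In either case, the choice $c_k=\lambda$ gives an eventually constant penalty, and eventually $b^k=z^k$. In case (ii), if Phase II is entered, the convergence is R-linear.*

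**Proof.** Write

$$s^k=g(b^k)+e^k,\qquad v^{k+1}=\frac{s^k-g(z^{k+1})}{c_k}\in T(z^{k+1}).$$

*Step 1: Phase I never ends.* This is always so when $F$ is monotone. We show that there are finitely many restarts and that $\{z^k\}$ converges to a point of $Z$. The argument adapts the usual Bregman analysis [8] to an operator that is only known to be monotone along the iterates.

The test in Phase I and the monotonicity of $N_C$ give

$$\langle v^k-v^j,z^k-z^j\rangle\ge0\qquad\forall\,j,k\ge1. \tag{16}$$

Call $p$ *admissible* if $\langle v^j,z^j-p\rangle\ge0$ for all $j\ge1$. By (5) and (16), the limit of any subsequence of $\{z^k\}$ along which $v^k\to0$ is admissible and lies in $Z$.

Let $\hat h(z)=\tilde h(x)+h(y)$. Its convex conjugate $\hat h^*$ is finite everywhere, by A2. Put

$$H_p(s)\doteq\hat h(p)+\hat h^*(s)-\langle s,p\rangle.$$

This function is nonnegative, jointly continuous in $(p,s)$, and zero only when $s=g(p)$. As a function of $s$, it is locally Lipschitz and has bounded level sets. Direct expansion gives

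$$H_p(s^k)-H_p\big(g(z^{k+1})\big)=H_{z^{k+1}}(s^k)+c_k\langle v^{k+1},z^{k+1}-p\rangle. \tag{17}$$

Suppose there are infinitely many restarts, so that $c_k\to\infty$. The steps taken from $z^0$ are bounded by (13), and $v^k\to0$ along them. Hence an admissible $p$ exists.

Let $L$ be a Lipschitz constant of $H_p$ on the set of points within distance $\max_k\epsilon_k$ of the level set $\{s\mid H_p(s)\le H_p(g(z^0))+1\}$. While $g(b^k)$ is in this level set, (17) gives

$$H_p\big(g(z^{k+1})\big)\le H_p\big(g(b^k)\big)+L\epsilon_k. \tag{18}$$

Choose $k_0$ with $b^{k_0}=z^0$ and $L\sum_{k\ge k_0}\epsilon_k\le1$. By induction, $g(z^{k+1})$ stays in the level set for all $k\ge k_0$. The iterates are then bounded. This contradicts the occurrence of infinitely many restarts, since $\lambda\to\infty$.

Thus $\{z^k\}$ is bounded, and $b^k=z^k$ for all $k$ from some $k_1$ on. For any fixed $p$, summing (17) and using $\sum_k\epsilon_k<\infty$ gives

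$$\sup_N\ \sum_{k=k_1}^N\Big[H_{z^{k+1}}(s^k)+c_k\langle v^{k+1},z^{k+1}-p\rangle\Big]<\infty. \tag{19}$$

Let $p^N$ be the average of $z^{k_1+1},\dots,z^{N+1}$ with weights proportional to $c_{k_1},\dots,c_N$. Take $p=z^j$ in (19), apply (16), and divide by $\sum_{k=k_1}^Nc_k$. This gives $\limsup_N\langle v^j,p^N-z^j\rangle\le0$ for each $j\ge1$. Every limit point of the bounded sequence $\{p^N\}$ is therefore admissible.

Using such a point in (19) shows that $H_{z^{k+1}}(s^k)\to0$. By boundedness and continuity, $s^k-g(z^{k+1})\to0$, and so $v^k\to0$. Any limit point $\bar z$ of $\{z^k\}$ is now admissible and lies in $Z$.

With $p=\bar z$, an inequality of the form (18) holds for all $k\ge k_1$. Hence $H_{\bar z}(g(z^k))$ converges. Its limit is zero along a subsequence, so $z^k\to\bar z$.

*Step 2: Phase II has finitely many rejections.* After the last rejection, the step lengths are bounded by a geometric sequence. Thus $\{z^k\}$ converges R-linearly. By (5),

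$$r(z^{k+1})\le\|g(z^{k+1})-g(z^k)\|+\epsilon_k\to0,$$

so the limit lies in $Z$.

*Step 3: Phase II has infinitely many rejections.* Now $c_k\to\infty$. Let $m_k$ be the value of $m$ at iteration $k$. We claim that $m_k\to\infty$.

Suppose instead that $j=\liminf_km_k$ is finite. Eventually the entry $a^j$ stops changing. Infinitely often, an entry $a^{j+1}$ is computed from it and later deleted, because a step from $a^{j+1}$ is longer than $\rho\theta^{j+1}$.

These entries $a^{j+1}$ are steps from a fixed center, with penalties tending to infinity. By (13), they are bounded and their residuals tend to zero. Their distances to $Z$ therefore tend to zero. By (13) again, so do the lengths of all steps taken from them. This contradiction proves the claim.

Each list entry $a^j$ consequently has a final value $\bar a^j$, and $\|\bar a^{j+1}-\bar a^j\|\le\rho\theta^j$ for $j\ge1$. Let $\bar z=\lim_j\bar a^j$. For each fixed $j\ge1$ and all large $k$,

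$$\|b^k-\bar a^j\|\le\frac{\rho\theta^j}{1-\theta}.$$

Hence $b^k\to\bar z$.

Since the centers are bounded and $c_k\to\infty$, (13) gives $r(z^k)\to0$. A list entry in position $m$ is an iterate whose index is at least $m$. So $r(b^k)\to0$ as well, and $\bar z\in Z$. The last inequality in (13) now gives $z^{k+1}-b^k\to0$. The entire sequence, including the rejected points, thus converges to $\bar z$.

*Step 4: Case (ii) excludes the situation of Step 3.* Suppose both hold. Let $\Omega$ consist of the points in a small neighborhood of $\bar z$ that have $y_i=0$ whenever $l_i<\bar x_i<u_i$. Then $g$ is Lipschitz on $\Omega$, and the error bound holds there.

Every point of $Z$ sufficiently near $\bar z$ lies in $\Omega$. So does $z^k$ for all large $k$, because $y^k\in N_C(x^k+v_2^k)$ and $x^k+v_2^k\to\bar x$.

It follows that there are $L'$ and $m_0$ such that every step from a list entry in a position $m\ge m_0$ satisfies (14), with $c_k\ge2L'/\theta$. Every list that occurs then satisfies

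$$\mathrm{dist}(a^m,Z)\le L_1(\theta/2)^m\qquad\forall\,m\ge m_0,$$

for a single constant $L_1$. A step from $a^m$ has length at most $L'L_1(\theta/2)^m$, which is less than $\rho\theta^m$ for large $m$. Since $m_k\to\infty$, the rejections must stop. This is a contradiction. $\square$

For the quadratic dual kernel, case (ii) covers every affine problem satisfying A1–A3. For the two smooth kernels in (6), the Lipschitz requirement in (ii) is strict complementarity of the limit. The convergence assertion itself needs neither an error bound nor strict complementarity.

The test in Phase I requires storing past iterates. One may skip that phase and start in Phase II; only the guarantee (i) is lost.

### 3.4 Necessity for Affine Problems

For affine problems, failure of (3) cannot be repaired by any choice of penalties. The reason is that the iteration conserves a quantity that is, for almost every starting point, incompatible with every solution.

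**Theorem 3** *Let $M$ be a $P_0$-matrix. Suppose the kernels satisfy A2, the difference quotients of each $h_i'$ are at least $\mu$, and all $\tilde h_i'$ and $h_i'$ are continuously differentiable on $\Re\setminus\{0\}$. Then the following statements are equivalent:*

*(i) $M$ satisfies (3).*

*(ii) The function $x\mapsto Mx$ is resolvent-bounded.*

*(iii) For all $l,u,q$ such that (1) is solvable with $F(x)=Mx+q$, and for every $z^0$, there are penalties $c_k>0$ for which the exact iteration*

$$g(z^k)-g(z^{k+1})\in c_kT(z^{k+1}) \tag{20}$$

*generates a sequence converging to a point of $Z$.*

*If (3) fails, there is a solvable problem with matrix $M$ on which, for almost every $z^0$, no sequence satisfying (20) has a limit point in $Z$, whatever the penalties.*

**Proof.** Proposition 2 shows that (i) implies (ii), and Theorem 1(a) shows that (ii) implies (iii). It remains to prove the last assertion.

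Suppose (3) fails at $\alpha$. Proposition 2(i) gives $\pi(\alpha)>\nu(\alpha)$. Write $\nu=\nu(\alpha)$; then $\nu\ge1$, since $\nu(\alpha)=0$ would force $\pi(\alpha)=0$.

Take $q=0$. Leave $x_i$ free for $i\in\alpha$, and set $l_i=u_i=0$ for $i\in\bar\alpha$. This problem has the solution $x=0$, and $y^k_\alpha=0$ for all $k\ge1$. Let $\hat z=(x,y_{\bar\alpha})$, and let $\hat g$ consist of the corresponding components of $g$. Then (20) gives

$$\hat g(\hat z^k)-\hat g(\hat z^{k+1})=c_kQ_\alpha\hat z^{k+1},$$

and $Z$ corresponds to $\ker Q_\alpha$.

Let the columns of $U$ and $V$ be bases of $\ker Q_\alpha^\top$ and $\ker Q_\alpha$, respectively. The vector $U^\top\hat g(\hat z^k)$ does not depend on $k$. A limit point in $Z$ can therefore exist only if $U^\top\hat g(\hat z^0)$ lies in the image of

$$\Psi:\Re^\nu\to\Re^\nu,\qquad\Psi(t)\doteq U^\top\hat g(Vt).$$

We show that this image has measure zero. For every positive diagonal $\Gamma$, Proposition 2(i) says that the zero eigenvalue of $\Gamma^{-1}Q_\alpha$ is not semisimple. Some nonzero vector $Vt$ thus lies in the range of $\Gamma^{-1}Q_\alpha$, which means that $U^\top\Gamma Vt=0$. So $U^\top\Gamma V$ is singular for every such $\Gamma$.

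Partition $\Re^\nu$ according to the sign pattern of $Vt$. There are finitely many cells. Each is relatively open in a subspace, and the restriction of $\Psi$ to each is continuously differentiable. Cells of dimension less than $\nu$ have images of measure zero.

On a cell of dimension $\nu$, any vanishing component of $Vt$ comes from a zero row of $V$. The Jacobian of $\Psi$ there has the form $U^\top\Gamma V$ with $\Gamma$ positive diagonal, and is singular. By Sard's theorem, the image of such a cell also has measure zero.

Finally, $U^\top$ is surjective and $\hat g^{-1}$ is Lipschitz. The set of $\hat z^0$ with $U^\top\hat g(\hat z^0)\in\operatorname{im}\Psi$ therefore has measure zero. $\square$

The conserved quantity is also unaffected by returns to earlier centers. With exact steps and these kernels, there is thus a dichotomy among $P_0$-matrices. If (3) holds, the method of Theorem 2 solves every solvable problem from every starting point. If (3) fails, there is a solvable problem on which every rule for choosing penalties and earlier centers fails from almost every starting point.

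## 4 Two Examples

Both examples use the cyclic permutation $\Pi x\doteq(x_2,x_3,x_1)$ on $\Re^3$.

**Example 1.** Let $M=\Pi$. Its only nonsingular principal submatrices are the empty matrix and $M$ itself, and $\det M=1$. Every other principal submatrix has nullity $1$ and becomes nonsingular after adding or deleting one index. So $M$ is a $P_0$-matrix satisfying (3).

Its $2\times2$ principal submatrices are nonzero and nilpotent, so $M$ is neither row nor column sufficient. Nevertheless, by Theorem 1(c), the multiplier method with quadratic kernels solves every solvable problem with this matrix, using a sufficiently large fixed penalty.

The primal proximal method $x^k-x^{k+1}\in c_k(F+N_C)(x^{k+1})$ does not. Take $q=0$ and $C=\Re^2\times\{0\}$. Every solution has $x_2=0$, whereas the primal iteration keeps $x_2^k=x_2^0$ for all choices of $c_k$. Here the multipliers are what makes convergence possible.

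**Example 2.** For $a\in(0,1)$, let

$$M=I+(2+a)\Pi,\qquad F(x)=\|x\|^aMx,\qquad C=\Re^3.$$

The function $F$ is continuously differentiable, and the unique solution is $0$. We first show that, given $\kappa>0$, it is a $P_*(\kappa)$ function for all sufficiently small $a$.

The matrix $M_0=I+2\Pi$ has positive principal minors. Hence there is $m>0$ with $\max_iX_i(M_0X)_i\ge m\|X\|^2$ for all $X$. Also, $\langle X,M_0X\rangle=(X_1+X_2+X_3)^2\ge0$.

Suppose $x\ne0$ and $t=\|x'\|/\|x\|\le1$, and put $X=x-x'$. Then

$$G=F(x)-F(x')=\|x\|^a(M_0X+w),\qquad w=a\Pi X+(1-t^a)Mx'.$$

Since $t(1-t^a)\le a(1-t)$ and $\|M\|\le4$, we have $\|w\|\le5a\|X\|$. Thus

$$\langle X,G\rangle\ge-5a\|x\|^a\|X\|^2,\qquad\max_iX_iG_i\ge(m-5a)\|x\|^a\|X\|^2.$$

The $P_*(\kappa)$ inequality follows once $4\kappa(m-5a)\ge5a$.

With $\tilde h=\frac12\|\cdot\|^2$, the exact iteration is

$$x^{k+1}+t_kMx^{k+1}=x^k,\qquad t_k=c_k\|x^{k+1}\|^a.$$

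The matrix $M$ has an eigenvalue $\zeta$ with real part $-a/2$. Let $p$ be a complex vector with $p^\top M=\zeta p^\top$, $p\ne0$. Then $(1+t_k\zeta)\,p^\top x^{k+1}=p^\top x^k$.

If $\{c_k\}$ is bounded and $x^k\to0$, then $t_k\to0$, so eventually $|1+t_k\zeta|\le1$. The sequence $|p^\top x^k|$ is then eventually nondecreasing. This is impossible unless $p^\top x^0=0$. Hence, for every starting point outside one line, no bounded sequence of penalties gives convergence to the solution.

So the bounded-penalty conclusion of [9, Theorem 4] does not extend to the $P_*(\kappa)$ functions for any $\kappa>0$, without a further hypothesis such as the error bound in Theorem 2(ii). Theorem 1(a) and the convergence assertion of Theorem 2 do apply to this example. We do not know whether the sequence $\{\bar c_k\}$ in Theorem 1(a) can be chosen independently of the problem.
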